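# Greedy Can Unlearn Its Warm Start: A $\sqrt d$ Threshold for Smoothed Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may not explore can still learn if its contexts are randomly perturbed and it begins with enough data. Kannan, Morgenstern, Roth, Waggoner and Wu proved this for greedy least squares with one parameter vector per arm, and left a wide gap in the size of the required warm start. We close the gap, up to logarithmic factors, for contexts that are chosen in advance and then perturbed. With a fixed number of arms, dimension $d$, perturbation size $\sigma$ and parameter norms at least $b$, the threshold is $\tilde\Theta(\sqrt d/(\sigma^4b^2))$ samples per arm.

The factor $\sqrt d$ comes from the algorithm's own selection bias. Below the threshold, refitting on clean, well-specified data can turn a correct decision into a wrong one that is repeated for exponentially many rounds. A greedy algorithm that discards its old data needs only $\tilde O(1/(\sigma^4b^2))$ samples.

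## 1 Introduction

A drug is tested in a randomized trial and then prescribed to the patients who seem likely to benefit. A lender approves a pilot pool of applicants and afterwards lends only to those its model favors. In both cases exploration ends but learning continues, since the model is refit on the outcomes of its own decisions.

Kannan et al. [2018] gave a justification for this practice. If contexts carry small Gaussian perturbations, an accurate initial model keeps choosing each action often enough to improve. Their guarantee needs a large warm start, whereas their lower bounds are one-dimensional and rule out only very small ones. How large must the initial trial be? And once it has found the right decision, can later data undo it?

### 1.1 Our Results

We study the multiple parameter setting, in which each of $k$ arms has its own parameter in $\mathbb R^d$, of norm between $b$ and $1$. Greedy fits each parameter by least squares on all of that arm's data, starting from $n$ samples, and pulls the arm with the best prediction. The adversary is *oblivious*: as in Spielman and Teng [2004], the whole instance is chosen first and perturbed afterwards. Formal definitions are in Section 2. For fixed $k$ and $\sigma\le c/\sqrt d$, we prove the following.

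1. **A lower bound (Theorem 4.1).** Let $n=\sqrt d/(K\sigma^4b^2)$, with $K$ between a large constant and $\sqrt d$. There is a two-armed instance on which, with probability close to one, Greedy pulls the wrong arm in $e^{\Omega(K^2)}$ consecutive rounds. The warm start estimates would have chosen the right arm in every one of these rounds.
2. **A matching upper bound (Theorem 3.1).** A warm start of size $\tilde O(\sqrt d/(\sigma^4b^2))$ gives regret $\tilde O(\min\{\sqrt{dT},\,d/(\sigma b)\})$ over $T$ rounds against every oblivious adversary.
3. **Forgetting removes the $\sqrt d$ (Theorem 3.2).** If each estimate uses only the most recent batch of data, then $\tilde O(1/(\sigma^4b^2))$ samples suffice. From the same warm start, regret can therefore be polynomial in $d$ when old data are discarded and $\exp(d^{\Omega(1)})$ when they are kept.

An adaptive adversary can force a warm start linear in $d$ (Remark 2), so the second result needs obliviousness.

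### 1.2 Related Work

Our starting point is Kannan et al. [2018]. They show that $\tilde O(d/(\sigma^{12}b^2))$ samples per arm give regret $\tilde O(\sqrt{Tkd}/\sigma^2)$, and they prove separate lower bounds of roughly $1/\sigma^2$ and $1/b$ samples. Our Lemmas 3.1 and 3.2 are versions of their margin and diversity conditions. Sivakumar et al. [2020] reduce the warm start to $\tilde O(d/\sigma^4)$ per arm, for fixed parameter norms, using an episodic algorithm. Our forgetful variant is essentially theirs.

Both of these upper bounds allow adaptive adversaries, and we know of no better one for oblivious adversaries. For $\sigma^2\approx 1/d$ and $b=1$, the earlier results range from a lower bound of $d$ to an upper bound of $d^3$. We show that the answer for Greedy is $d^{5/2}$.

Bastani et al. [2021] and Kim and Oh [2024] obtain polylogarithmic regret for greedy algorithms under conditions on i.i.d. contexts. Raghavan et al. [2023] study Bayesian regret with a single parameter. Our regret bounds use the familiar conversion of a margin condition into a fast rate. Our contribution concerns the warm start.

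Nie et al. [2018] show that adaptive sampling biases sample means downward. Khamaru et al. [2021] and Lattimore [2023] construct adaptive designs that inflate the error in a fixed direction by $\sqrt d$. The closest precedent for our lower bound is Hamidi and Bayati [2020], who add up biases from independent blocks of coordinates to trap misspecified Thompson sampling for exponentially many rounds. We borrow that two-phase plan. In our setting the perturbations couple all coordinates and are typically much larger than the error in any one of them. Selection is therefore weak, and its exact strength determines the threshold.

Comparing an adaptive design with one that does not depend on the noise goes back to Lai and Wei [1982]. Restoring independence in order to save a factor $\sqrt d$ is the idea of Auer [2002] and Chu et al. [2011].

## 2 Model and Preliminaries

There are $k\ge2$ arms with unknown parameters $\beta_i\in\mathbb R^d$, where $0<b\le\|\beta_i\|\le1$. In round $t$ the learner sees contexts $x_1^t,\dots,x_k^t$ and pulls an arm $i^t$. Pulling $i$ yields the reward $\beta_i\cdot x_i^t+\eta_i^t$. The noise is 1-subgaussian, meaning $\mathbb E e^{y\eta}\le e^{y^2/2}$ for all $y$. Let $i^*(t)$ maximize $\beta_i\cdot x_i^t$, and define
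$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\beta_{i^*(t)}\cdot x^t_{i^*(t)}-\beta_{i^t}\cdot x^t_{i^t}\big).$$

The warm start occupies rounds $1-n,\dots,0$, in which every arm's reward is observed. Put $a_i^t=1$ in those rounds, and $a_i^t=\mathbf 1\{i^t=i\}$ afterwards. Define
$$Z_i^t=\sum_{s<t}a_i^s\,x_i^s(x_i^s)^\top,\qquad S_i^t=\sum_{s<t}a_i^s\,\eta_i^s x_i^s .$$

A *greedy rule* computes estimates $\hat\beta_i^t$ from the history and pulls $i^t=\arg\max_i\hat\beta_i^t\cdot x_i^t$. We write $u_i^t=\hat\beta_i^t-\beta_i$ for its errors. We consider two such rules.

**Greedy** uses least squares on all data, so $u_i^t=(Z_i^t)^{-1}S_i^t$.

**Episodic Greedy** splits each arm's observations into consecutive batches of sizes $n,2n,4n,\dots$, the first being the warm start. It uses least squares on that arm's most recently completed batch.

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$, and $\|v\|_M^2=v^\top Mv$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

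### 2.1 Perturbed Adversaries

Every context, including those in the warm start, has the form $x_i^t=\mu_i^t+e_i^t$, with $\|\mu_i^t\|\le1$ and $e_i^t\sim\mathcal N(0,\sigma^2I)$. All perturbations and noises are independent. An *oblivious* adversary fixes all the means $\mu_i^t$ in advance, and an *adaptive* one may use the history.

We assume $\sigma^2d\le1$ throughout. This contains the low perturbation regime of Kannan et al. We put
$$\lambda=n\sigma^2 .$$

### 2.2 Proof Approach

This subsection is informal. After the warm start, the standard error in a fixed direction is at most about $\lambda^{-1/2}$. Perturbations move predicted rewards by at least about $\sigma b$, so errors below $\sigma b$ cannot shut an arm out. This suggests that $\lambda\approx(\sigma b)^{-2}$ is enough, and for Episodic Greedy it is.

However, an error of $\lambda^{-1/2}$ in one coordinate changes the probability of sampling that coordinate by a fraction $z\approx\lambda^{-1/2}/(\sigma b)$. Overestimates are therefore corrected slightly faster than underestimates. Each coordinate acquires a bias of about $-z\lambda^{-1/2}$. Along the diagonal these biases add up to $-\sqrt d/(\lambda\sigma b)$, which is harmless only when $\lambda\gg\sqrt d/(\sigma b)^2$.

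For the upper bound, we show that no instance produces a larger bias. We compare Greedy's design matrix with that of the optimal policy. The two differ only in rounds where Greedy errs, and the probabilities of these errors have a small weighted sum of squares.

## 3 Upper Bounds for Oblivious Adversaries

**Notation and preliminaries.** Fix an oblivious adversary, a horizon $T$ and $\delta\in(0,1/2]$. Let
$$L=k\ln\frac{kdnT}{\sigma b\delta},\qquad r=C_1\sqrt L,\qquad \tau=e^{-r^2/2},$$
where $C_1$ is a large constant. We write $A\lesssim B$ for $A\le L^CB$. "With high probability" means with failure probability at most $\delta/20$, after union bounds over arms and rounds.

Throughout this section $n\ge L^{C_2}/(\sigma^4b^2)$, and so $\lambda\ge L^{C_2}d$. The constant $C_2$ is chosen last. The constants hidden in $\lesssim$ do not depend on it.

Define
$$\ell_i^t(v)=|\mu_i^t\cdot v|+\sigma r\|v\|,\qquad \epsilon_i^t=\ell_i^t(u_i^t).$$
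Then $\ell_i^t$ is a norm and $\ell_i^t(v)\le2r\|v\|$. If $v$ is determined by the history, then $|x_i^t\cdot v|\le\ell_i^t(v)$ except with probability $2\tau$.

Call round $t$ *accurate* if $\epsilon_j^t\le\sigma b/(kr^2)$ for all $j$. Let $t^*$ be the first round in $[1,T]$ that is not accurate, or $T+1$ if there is none. The event $\{s<t^*\}$ is determined before round $s$. Finally, put
$$o_i^t=\mathbf 1\{i^*(t)=i\},\qquad D_i^t=|a_i^t-o_i^t|,\qquad p_i^t=\mathbb P[o_i^t=1]+\tfrac1T,\qquad q_i^t=\mathbb E_tD_i^t .$$
We omit an index when it is fixed.

### 3.1 Regret framework for greedy rules

The results of this subsection hold for any greedy rule.

**Lemma 3.1 (Margins).** *In an accurate round, every arm $i$ satisfies*
$$q_i\le \frac{p_i}4\qquad\text{and}\qquad \frac{q_i^2}{p_i}\lesssim\frac1{(\sigma b)^2}\sum_jp_j\epsilon_j^2+\frac1T .$$

*Proof.* Let $y_j=\beta_j\cdot x_j$ and $c_j=\max_{l\ne j}y_l$. We first show that, for $\epsilon\le\sigma b/r$,
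$$\mathbb P\big[|y_j-c_j|\le\epsilon\big]\le \frac{Cr\epsilon}{\sigma b}\,p_j.\tag{1}$$
Condition on $c_j$ and let $y=(c_j-\mathbb Ey_j)/(\sigma\|\beta_j\|)$. The conditional probability is at most $2\epsilon M/(\sigma b)$, where $M$ is the maximum of $\phi$ within distance $1/r$ of $y$. There are three cases.

- If $y\le1$, then $M\le3(1-\Phi(y))$.
- If $1\le y\le r$, then $M\le e\phi(y)\le 2er(1-\Phi(y))$, by Fact A.4.
- If $y\ge r$, then $M\le e\tau$.

Since $\mathbb E[1-\Phi(y)]=\mathbb P[o_j=1]$ and $\tau\le1/T$, averaging gives (1).

Outside an event of probability $2k\tau$, we have $|x_l\cdot u_l|\le\epsilon_l$ for all $l$. Suppose this holds, arm $i$ is optimal, and arm $j\ne i$ is pulled. Then $0\le y_i-y_j\le\epsilon_i+\epsilon_j$. Also $c_j=y_i$ and $y_j\le c_i\le y_i$. So both $|y_i-c_i|$ and $|y_j-c_j|$ are at most $\epsilon_i+\epsilon_j$. The same holds with $i$ and $j$ exchanged. By (1),
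$$q_i\le\frac{Cr}{\sigma b}\sum_{j\ne i}(\epsilon_i+\epsilon_j)\min\{p_i,p_j\}+2k\tau .$$
In an accurate round the first term is at most $Cp_i/r\le p_i/8$. The second is at most $1/(8T)\le p_i/8$. This gives the first claim. For the second, square the display and use $\min\{p_i,p_j\}^2/p_i\le\min\{p_i,p_j\}$. ∎

**Lemma 3.2 (Diversity).** *Fix an arm and a round $t$. Let $\chi$ be $a^t$ or $o^t$, and let $v$ be determined by the history. Then*
$$\mathbb P_t\big[\chi=1\text{ and }\ell(v)\le Cr^2|x\cdot v|\big]\ge\tfrac12\mathbb P_t[\chi=1]-3\tau .$$

*Proof.* We may assume $\|v\|=1$. Condition on the other arms' contexts. Up to a null set, $\{\chi=1\}=\{f\cdot e\ge\sigma y\}$ for some unit vector $f$ and some $y\in[-\infty,\infty]$. Outcomes with $y>r$ contribute at most $\tau$ to $\mathbb P_t[\chi=1]$.

Suppose $y\le r$, and condition also on $\chi=1$. By Fact A.4, $f\cdot e$ has density at most $Cr/\sigma$. The part of $e$ orthogonal to $f$ is still an independent Gaussian. One of the two corresponding components of $v$ has length at least $1/\sqrt2$, so $x\cdot v$ has density at most $Cr/\sigma$. Hence $|x\cdot v|\ge c\sigma/r$ with conditional probability at least $1/2$.

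Unconditionally, $|e\cdot v|\le\sigma r$ except with probability $2\tau$. When both bounds hold, $\ell(v)\le|x\cdot v|+2\sigma r\le Cr^2|x\cdot v|$. ∎

We now pass from single rounds to sums, uniformly over directions.

**Lemma 3.3.** *With high probability, all contexts and noises have norm at most $r$, every arm has $Z^1\succeq\lambda I/32$, and the following holds. For every arm, every interval $J\subseteq[1,t^*)$, every $v\in\mathbb R^d$, every $\chi\in\{a,o\}$ and every $\nu\in\{1,2\}$,*
$$\sum_{s\in J}p^s\ell^s(v)^2\lesssim\sum_{s\in J}\chi^s(x^s\cdot v)^2+d\|v\|^2,\tag{2}$$
$$\sum_{s\in J}D^s|x^s\cdot v|^\nu\lesssim\sum_{s\in J}q^s\ell^s(v)^\nu+d\|v\|^\nu,\tag{3}$$
$$\sum_{s\in J}a^s\lesssim\sum_{s\in J}p^s+1.\tag{4}$$
*Moreover, (2) and (3) hold with $u^s$ in place of $v$ in the $s$-th summand and $1$ in place of the last term.*

*Proof.* The norm bounds follow from $\sigma^2d\le1$ and standard tail bounds.

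For a fixed unit vector $v$, each warm start context has $|x\cdot v|\ge\sigma/2$ with probability at least $0.6$. So at least half of them do, except with probability $e^{-cn}$. Take a union bound over a $\sigma/(4r)$-net of the sphere, which has at most $e^{CdL}$ points. Then every unit $v$ has $|x\cdot v|\ge\sigma/4$ for half of these contexts. Thus $Z^1\succeq\lambda I/32$.

Next fix a unit vector $v$ and an interval in $[1,T]$. Consider
$$Y_s=\ell^s(v)^2\,\mathbf 1\{s<t^*,\ \chi^s=1,\ \ell^s(v)\le Cr^2|x^s\cdot v|\},$$
$$Y_s'=D^s|x^s\cdot v|^\nu\,\mathbf 1\{s<t^*,\ \|x^s\|\le r\}.$$
Both lie in $[0,4r^2]$, and $Y_s\lesssim\chi^s(x^s\cdot v)^2$. For $s<t^*$, Lemma 3.1 gives $\mathbb P_s[\chi^s=1]\ge\frac34p^s-\frac1T$. By Lemma 3.2 and the definition of $\ell$,
$$\mathbb E_sY_s\ge\big(\tfrac14p^s-\tfrac1T\big)\ell^s(v)^2,\qquad \mathbb E_sY'_s\le q^s\ell^s(v)^\nu+2\tau r^2 .$$
Fact A.1 with $y=CdL$ now gives (2) and (3) for all intervals and all $v$ in a $(1/T)$-net of the sphere. Each summand in (2) and (3) is $Cr^2$-Lipschitz in $v$ on the unit ball. So the inequalities extend to the sphere, and by homogeneity to $\mathbb R^d$.

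In accurate rounds $\|u^s\|\le1$. The same argument therefore applies to $u^s$, with $y=CL$ and no net. Finally, (4) follows from Fact A.1, because $\mathbb E_sa^s\le\frac54p^s$ in accurate rounds. ∎

Both the regret and the disagreement with the optimal policy are controlled by the prediction errors on the arms actually pulled. Let
$$Q=1+\sum_j\sum_{1\le s<t^*}a_j^s(x_j^s\cdot u_j^s)^2 .$$

**Corollary 3.1.** *On the event of Lemma 3.3, every arm satisfies*
$$\sum_{1\le s<t^*}\frac{(q^s)^2}{p^s}\lesssim\frac{Q}{(\sigma b)^2},$$
*and* $\mathrm{Regret}(t^*-1)\lesssim\min\{\sqrt{QT},\,Q/(\sigma b)\}$.

*Proof.* All sums over $s$ run over $[1,t^*)$. Inequality (2) for $u^s$ gives $\sum_{j,s}p_j^s(\epsilon_j^s)^2\lesssim Q$. The first claim follows from Lemma 3.1.

The regret in round $s$ is at most $\sum_jD_j^s|x_j^s\cdot u_j^s|$. By (3) for $u^s$ and Cauchy–Schwarz, the total is
$$\lesssim 1+\sum_{j,s}q_j^s\epsilon_j^s\lesssim1+\sqrt Q\,\Big(\sum_{j,s}\frac{(q_j^s)^2}{p_j^s}\Big)^{1/2}.$$
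The last sum is at most $kT$, and it is also $\lesssim Q/(\sigma b)^2$. ∎

### 3.2 Selection bias and convergence

We now specialize to Greedy, and work on the event of Lemma 3.3. In particular $Z^1\succeq dI$. The next lemma is standard and uses the recursion of Lai and Wei [1982].

**Lemma 3.4.** *With high probability, $Q\lesssim d$.*

*Proof.* Fix an arm and let $F^t=\|S^t\|^2_{(Z^t)^{-1}}$. Given the warm start contexts, each coordinate of $(Z^1)^{-1/2}S^1$ is 1-subgaussian. So $F^1\lesssim d$ with high probability.

In a round $t$ where the arm is pulled, put $y=x^t\cdot u^t$ and $\omega=\|x^t\|^2_{(Z^t)^{-1}}$. Note that $\omega\le32r^2/\lambda\le1$. The Sherman–Morrison formula gives
$$F^{t+1}-F^t=\frac{2\eta y-y^2+\omega\eta^2}{1+\omega}.$$
We sum this over the pulls of the arm. First,
$$\sum\frac{\omega}{1+\omega}\le\ln\frac{\det Z^{T+1}}{\det Z^1}\lesssim d .$$
Second, with $\bar y=y/(1+\omega)$, the process $\exp\sum(\eta\bar y/2-\bar y^2/8)$ is a supermartingale. So with high probability $\sum2\eta\bar y\le\frac12\sum\bar y^2+CL$. Since $F^{T+1}\ge0$ and $|\eta|\le r$, we obtain $\frac12\sum y^2/(1+\omega)\lesssim d$. ∎

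For a fixed arm, replace Greedy's design matrix by that of the optimal policy, while keeping Greedy's noise sum:
$$\tilde Z^t=Z^1+\sum_{1\le s<t}o^sx^s(x^s)^\top,\qquad w^t=(\tilde Z^t)^{-1}S^t .$$
Let $\mathcal Y$ consist of all contexts and means in rounds $1,\dots,T$, together with the coordinate vectors. The next lemma is where we use obliviousness.

**Lemma 3.5.** *With high probability, $|y\cdot w^t|\lesssim\lambda^{-1/2}$ for every arm, every $t\le\min\{t^*,T\}$ and every $y\in\mathcal Y$.*

*Proof.* Condition on all contexts, past and future. This leaves the distribution of the noises unchanged. For each $t$ and $y$, the vector $g=(\tilde Z^t)^{-1}y$ is now fixed, and
$$y\cdot w^t=\sum_{s<t}a^s(g\cdot x^s)\,\eta^s$$
has predictable coefficients. Apply Fact A.2 in dimension one with $\gamma=1/\lambda$. With high probability, for all $t\le T$ and $y\in\mathcal Y$,
$$(y\cdot w^t)^2\le\big(\lambda^{-1}+\|g\|^2_{Z^t}\big)\big(\ln(1+\lambda\|g\|_{Z^t}^2)+CL\big).$$
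For $t\le t^*$, apply (3) with $\nu=2$, then $q^s\le p^s$, and then (2) with $\chi=o$. This gives
$$\|g\|_{Z^t}^2\le\|g\|^2_{\tilde Z^t}+\sum_{1\le s<t}D^s(x^s\cdot g)^2\lesssim\|g\|^2_{\tilde Z^t}+d\|g\|^2\lesssim\|y\|^2_{(\tilde Z^t)^{-1}}\lesssim\frac1\lambda .$$
Substituting into the previous display proves the lemma. ∎

**Lemma 3.6.** *On the events above, for every arm and every $t\le\min\{t^*,T\}$,*
$$\epsilon^t\lesssim\frac1{\sqrt\lambda}+\frac{\sqrt d}{\lambda\sigma b}.$$

*Proof.* Let $h=u^t-w^t$. Since $Z^tu^t=S^t=\tilde Z^tw^t$, we have $Z^th=(\tilde Z^t-Z^t)w^t$. With sums over $1\le s<t$,
$$\begin{aligned}
\|h\|_{Z^t}^2&=\sum(o^s-a^s)(x^s\cdot h)(x^s\cdot w^t)\\
&\lesssim\lambda^{-1/2}\sum D^s|x^s\cdot h|&&\text{(Lemma 3.5)}\\
&\lesssim\lambda^{-1/2}\Big[\Big(\sum\frac{(q^s)^2}{p^s}\Big)^{1/2}\Big(\sum p^s\ell^s(h)^2\Big)^{1/2}+d\|h\|\Big]&&\text{((3), Cauchy–Schwarz)}\\
&\lesssim\lambda^{-1/2}\,\frac{\sqrt d}{\sigma b}\,\|h\|_{Z^t}.
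\end{aligned}$$
The last line uses Corollary 3.1, Lemma 3.4, inequality (2) with $\chi=a$, and $d\|h\|^2\le\|h\|^2_{Z^t}$. It follows that
$$\ell^t(h)\lesssim\lambda^{-1/2}\|h\|_{Z^t}\lesssim\frac{\sqrt d}{\lambda\sigma b}.$$
Also, by Lemma 3.5 and $\sigma\sqrt d\le1$,
$$\ell^t(w^t)\le|\mu^t\cdot w^t|+\sigma r\sqrt d\,\|w^t\|_\infty\lesssim\lambda^{-1/2}.$$
The triangle inequality completes the proof. ∎

**Theorem 3.1.** *There is an absolute constant $C$ such that, if $n\ge L^C\sqrt d/(\sigma^4b^2)$, then against any oblivious perturbed adversary, with probability at least $1-\delta$, Greedy has*
$$\mathrm{Regret}(T)\le L^C\min\Big\{\sqrt{dT},\ \frac d{\sigma b}\Big\}.$$

*Proof.* Suppose $n\ge L^{C_2}\sqrt d/(\sigma^4b^2)$. If $t^*\le T$, Lemma 3.6 gives $\epsilon_i^{t^*}\lesssim\sigma bL^{-C_2/2}$ for every arm. For large $C_2$ this makes round $t^*$ accurate, a contradiction. So $t^*=T+1$, and the bound follows from Corollary 3.1 and Lemma 3.4. ∎

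### 3.3 Discarding old data

**Theorem 3.2.** *There is an absolute constant $C$ such that, if $n\ge L^C/(\sigma^4b^2)$, then against any oblivious perturbed adversary, with probability at least $1-\delta$, Episodic Greedy has*
$$\mathrm{Regret}(T)\le L^C\min\Big\{\frac{\sqrt T}\sigma,\ \frac1{\sigma^3b}\Big\}.$$

*Proof.* Fix an arm and one of its batches, of size $N$. Condition on all contexts, on all noises of the other arms, and on this arm's noises up to the end of its previous batch. The arm's estimate does not change while the batch is collected. So the conditioning determines which rounds belong to the batch, and hence its Gram matrix $G$.

The noises in the batch remain independent and 1-subgaussian. With high probability, then, the error $u$ of every completed batch satisfies $|y\cdot u|\lesssim\|y\|_{G^{-1}}$ for all $y\in\mathcal Y$.

Suppose the batch is collected during an interval $J\subseteq[1,t^*)$. For every unit $v$, inequalities (4) and (2) give
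$$\sigma^2N\lesssim\sum_{s\in J}p^s\ell^s(v)^2+1\lesssim v^\top Gv+d .$$
Since $\sigma^2N\ge L^{C_2}d$, it follows that $\sigma^2N\lesssim\lambda_{\min}(G)$. This also holds for the warm start, by Lemma 3.3.

Every estimate in use at a round $t\le\min\{t^*,T\}$ therefore satisfies $|y\cdot u|\lesssim1/(\sigma\sqrt N)$ on $\mathcal Y$. As in Lemma 3.6, this gives $\epsilon^t\lesssim\lambda^{-1/2}\le\sigma bL^{-C_2/2}$, so $t^*=T+1$.

Each estimate serves for at most $2N$ pulls of its arm, and there are $\lesssim1$ batches. Hence $Q\lesssim1/\sigma^2$, and Corollary 3.1 applies. ∎

## 4 Lower Bounds for Oblivious Adversaries

We now show that the second term of Lemma 3.6 is attained, and that it can trap Greedy.

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that $\sigma^2d\le1/C_0$, that $n\ge C_0d/(\sigma^2b^2)$, and that*
$$K:=\sqrt d\,\min\Big\{1,\frac1{n\sigma^4b^2}\Big\}\ge C_0 .$$
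*Then there are a round $T_1\le n$ and a two-armed oblivious instance, with $\|\beta_1\|=\|\beta_2\|=b$ and standard Gaussian noise, for which the following holds with probability at least $1-C_0(d^{-1/2}+e^{-cK^2})$. In each of the $\lfloor e^{cK^2}\rfloor$ rounds after $T_1$:*

1. *Greedy pulls the wrong arm and incurs regret at least $cK\sigma b$;*
2. *the warm start estimates $\hat\beta_1^1,\hat\beta_2^1$ would select the optimal arm.*

*Remark 1.* The lower limit on $n$ is the point at which the warm start estimates the parameters to constant relative error. It is implied by $n\ge1/(\sigma^4b^2)$.

**The instance.** Let $m=d-1$, and let $f_0,\dots,f_m$ be the coordinate vectors. Put
$$v=\frac1{\sqrt m}\sum_{j=1}^mf_j,\qquad U=\sqrt{\frac d\lambda},\qquad z=\min\Big\{1,\frac1{\sigma b\sqrt\lambda}\Big\},$$
$$\kappa=10^{-12},\qquad T_1=\lceil\kappa\lambda m\rceil,\qquad\Delta=\frac{\kappa zU}{6400}.$$
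The parameters are $\beta_1=\beta_2=bf_0$, and the means are as follows.

| Rounds | $\mu_1^t$ | $\mu_2^t$ |
|---|---|---|
| Warm start | $f_0$ | $f_0$ |
| First phase, $1\le t\le T_1$ | uniform on $\{f_1,\dots,f_m\}$ | $0$ |
| Second phase, $t>T_1$ | $v/2+(\Delta/b)f_0$ | $0$ |

The first-phase means are drawn independently of everything else, and in this section $\mathbb E_t$ averages over them too. By averaging, some fixed sequence of means does at least as well.

In the first phase the arms tie on average, and Greedy's choices bias $\hat\beta_1$ along $v$. In the second phase arm 1 is better by $\Delta$ on average, but the bias hides this.

The constant $C_0$ is chosen last. Since $K=z^2\sqrt d$, the hypotheses imply that $d$ is large and that
$$U\le\frac b{14},\qquad \kappa\lambda\ge d,\qquad \lambda z^2\ge d,\qquad \sigma\le d^{-1/4}\le z,\qquad \frac Ub\le z,\qquad zU\ge K\sigma b.\tag{5}$$

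Let $\Sigma=\lambda I+nf_0f_0^\top$. Call round $t$ *regular* if both arms satisfy
$$\tfrac12\Sigma\preceq Z_i^t\preceq3\Sigma\qquad\text{and}\qquad\|u_i^t\|_\Sigma\le3\sqrt d .$$
In a regular round, $\|u_i^t\|\le3U$ and $|f_0\cdot u_i^t|\le3\sigma U$. To measure how widely an error is spread over the coordinates, we use the 1-Lipschitz function
$$H(u)=\Big(\sum_{j=1}^m\min\{(f_j\cdot u)^2,\,1/\lambda\}\Big)^{1/2}.$$

**Lemma 4.1.** *With probability at least $1-C/d$, both arms have $\frac12\Sigma\preceq Z_i^1\preceq2\Sigma$ and $\|u_i^1\|_\Sigma\le2\sqrt d$, and $H(u_1^1)\ge U/3$.*

*Proof.* For a warm start context $x$, the vector $(\Sigma/n)^{-1/2}x$ is Gaussian with second moment $I$. Fact A.3 gives the matrix bounds. Condition on contexts that satisfy them.

Then $u_i^1\sim\mathcal N(0,(Z_i^1)^{-1})$. So $\|u_i^1\|^2_{Z_i^1}$ is a $\chi^2_d$ variable, and it is at most $2d$ except with probability $2/d$. This gives the norm bound.

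For $j\ge1$, the coordinate $f_j\cdot u_1^1$ has variance at least $1/(2\lambda)$. A standard normal $\zeta$ has $\mathbb E\min\{\zeta^2,1\}=1-2\phi(1)>1/2$. Hence $\mathbb EH(u_1^1)^2\ge m/(4\lambda)$. By Fact A.4, $\operatorname{Var}H(u_1^1)\le2/\lambda$. So $\mathbb EH(u_1^1)\ge0.45U$ for large $d$, and Chebyshev's inequality gives the last claim. ∎

The first phase moves the estimates only slightly.

**Lemma 4.2.** *With probability at least $1-C/d$, every round $1\le t\le T_1+1$ is regular and satisfies $\|u_1^t-u_1^1\|\le24\sqrt\kappa\,U$ and $H(u_1^t)\ge U/4$.*

*Proof.* Fix an arm and work on the event of Lemma 4.1. Note that $T_1\le2\kappa\lambda m$. By Fact A.1, each $f_j$ appears as a first-phase mean at most $6\kappa\lambda$ times. By Fact A.3,
$$\sum_{t=1}^{T_1}e^t(e^t)^\top\preceq2T_1\sigma^2I\preceq4\kappa\lambda I .$$
These bounds fail with probability at most $C/d$. Since $xx^\top\preceq2\mu\mu^\top+2ee^\top$, the matrix $W^t=Z^t-Z^1$ satisfies $W^t\preceq20\kappa\lambda I$, whatever Greedy chooses.

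Apply Fact A.2 with $\gamma=20\kappa\lambda$ and failure probability $e^{-d}$. It gives $\|S^t-S^1\|^2\le120\kappa\lambda d$ for all $t\le T_1+1$. Also $\|W^tu^1\|\le40\kappa\sqrt{\lambda d}$. Hence the vector
$$Z^t(u^t-u^1)=(S^t-S^1)-W^tu^1$$
has norm at most $12\sqrt{\kappa\lambda d}$. Using $Z^t\succeq\Sigma/2\succeq\lambda I/2$, we get
$$\|u^t-u^1\|_\Sigma\le\frac2{\sqrt\lambda}\,\|Z^t(u^t-u^1)\|\le24\sqrt{\kappa d}.$$
The claims follow from Lemma 4.1, the triangle inequality and the value of $\kappa$. ∎

The next lemma is the main step. It shows that part of this small movement points in a direction known in advance.

**Lemma 4.3.** *With probability at least $1-C/\sqrt d$, we have $v\cdot u_1^{T_1+1}\le-8\Delta$.*

*Proof.* All quantities refer to arm 1 unless marked otherwise. Write $u,Z,S$ for their values in round $T_1+1$. We analyze the normal equation
$$v\cdot S=u\cdot Zv .$$

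*The expected design in one round.* For $1\le t\le T_1$, let $A_t=\mathbb E_t[a^tx^t(x^t)^\top]$, and put
$$\rho^2=\|\hat\beta_1^t\|^2+\|\hat\beta_2^t\|^2,\qquad g=\frac{\hat\beta_1^t}\rho,\qquad\theta_j=\frac{f_j\cdot u^t}{\sigma\rho}.$$
Given the history, $\zeta=(\hat\beta_1^t\cdot e_1^t-\hat\beta_2^t\cdot e_2^t)/(\sigma\rho)$ is standard normal. When $\mu_1^t=f_j$, arm 1 is pulled exactly if $\zeta>-\theta_j$. The vector $e_1^t-\sigma\zeta g$ is independent of $\zeta$ and has covariance $\sigma^2(I-gg^\top)$.

The integrals of $1$, $\zeta$ and $\zeta^2$ over $\{\zeta>-\theta\}$ are $\Phi(\theta)$, $\phi(\theta)$ and $\Phi(\theta)-\theta\phi(\theta)$. Therefore
$$A_t=\frac1m\sum_{j=1}^m\Big[\Phi(\theta_j)(f_jf_j^\top+\sigma^2I)+\sigma\phi(\theta_j)(f_jg^\top+gf_j^\top)-\sigma^2\theta_j\phi(\theta_j)\,gg^\top\Big].$$
Writing $\psi=\Phi-\frac12$, we obtain
$$u\cdot A_tv=\alpha_t\,(v\cdot u)+m^{-3/2}\sum_{j=1}^m\psi(\theta_j)(f_j\cdot u)+R_t,\tag{6}$$
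where $\alpha_t=\frac1{2m}+\frac{\sigma^2}m\sum_j\Phi(\theta_j)$ lies in $[0,2/m]$, and
$$|R_t|\le\frac{2\sigma}{\sqrt m}\big(\|u\|\,|g\cdot v|+|g\cdot u|\big).$$
We bound the last two terms of (6) on the event of Lemma 4.2. On that event $b\le\rho\le2b$.

*The selection term.* The function $\psi$ is odd and increasing, and
$$\tfrac13\min\{|\theta|,1\}\le|\psi(\theta)|\le\min\{0.4|\theta|,\tfrac12\}.$$
We have $|\theta_j|\ge z\sqrt\lambda\,|f_j\cdot u^t|/2$ and $z\le1$. The lower bound on $|\psi|$ thus gives
$$\sum_j\psi(\theta_j)(f_j\cdot u^t)\ge\frac{z\sqrt\lambda}6H(u^t)^2\ge\frac{z\sqrt d\,U}{96}.$$
The upper bound on $|\psi|$ gives $(\sum_j\psi(\theta_j)^2)^{1/2}\le2z\sqrt d$. Also $\|u-u^t\|\le48\sqrt\kappa\,U$. By Cauchy–Schwarz,
$$m^{-3/2}\sum_j\psi(\theta_j)(f_j\cdot u)\ge m^{-3/2}z\sqrt d\,U\Big(\frac1{96}-96\sqrt\kappa\Big)\ge\frac{zU}{100m}.$$

*The remainder.* We have $g=(bf_0+u^t)/\rho$ and $v\perp f_0$. By (5),
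$$|g\cdot v|\le\frac{3U}b\le3z,\qquad|g\cdot u|\le3\sigma U+\frac{9U^2}b\le12zU .$$
So $|R_t|\le42\,\sigma zU/\sqrt m\le zU/(200m)$, because $\sigma^2m\le1/C_0$.

*Fluctuations.* Put $\xi=Zv-\lambda v-\sum_{t=1}^{T_1}A_tv$. Each warm start context has $\mathbb E[(x\cdot v)x]=\sigma^2v$. So $\xi$ is a sum of martingale differences, as is $v\cdot S$.

We have $\mathbb E\|x\|^4\le C$. Also $\mathbb E(x\cdot v)^4$ is at most $C\sigma^4$ in the warm start and at most $C/m^2$ in the first phase. Thus, without any conditioning,
$$\mathbb E\|\xi\|^2+\mathbb E(v\cdot S)^2\le\sum_{t=1-n}^{T_1}\mathbb E\big[(x^t\cdot v)^2(\|x^t\|^2+1)\big]\le C\Big(n\sigma^2+\frac{T_1}m\Big)\le C\lambda .$$
By Markov's inequality, $|v\cdot S|\le\kappa\lambda zU/800$ and $\|\xi\|\le\kappa\lambda z/2400$, except with probability
$$\frac C{z^2d}+\frac C{\lambda z^2}\le\frac C{\sqrt d}.$$

*Conclusion.* On the intersection of these events, sum (6) over $t$ and substitute into the normal equation. This gives
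$$\Big(\lambda+\sum_t\alpha_t\Big)(v\cdot u)\le|v\cdot S|+\|u\|\,\|\xi\|-\frac{T_1zU}{200m}\le-\frac{\kappa\lambda zU}{400}.$$
The factor on the left lies in $[\lambda,2\lambda]$. Therefore $v\cdot u\le-\kappa zU/800=-8\Delta$. ∎

It remains to show that Greedy does not recover. We state this for a general direction and gap.

**Lemma 4.4.** *Condition on a history for which round $t_0$ is regular. Suppose that $v'\cdot u_1^{t_0}\le-8\Delta'<0$ for a unit vector $v'\perp f_0$. Let the means in the $N$ rounds starting at $t_0$ be $\mu_1=v'/2+(\Delta'/b)f_0$ and $\mu_2=0$. Then Greedy pulls arm 2 and incurs regret at least $\Delta'/2$ in all these rounds, except with probability*
$$N\big(e^{-2d}+2e^{-\Delta'^2/(16\sigma^2b^2)}\big).$$

*Proof.* We have $8\Delta'\le3U\le b$, so $\|\mu_1\|\le1$. Until arm 1 is pulled, its estimate is unchanged. It satisfies $\|\hat\beta_1\|\le2b$ and
$$\hat\beta_1\cdot\mu_1\le-4\Delta'+2\Delta'=-2\Delta' .$$

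Consider the process that pulls arm 2 in every round from $t_0$ on. It agrees with Greedy until Greedy first pulls arm 1. In this process,
$$u_2^t=(Z_2^t)^{-1}Z_2^{t_0}u_2^{t_0}+(Z_2^t)^{-1}(S_2^t-S_2^{t_0}).$$
The first term has norm at most $\sqrt{2/\lambda}\,\|u_2^{t_0}\|_{Z_2^{t_0}}\le9U$. Given the contexts, the second term is a centered Gaussian with covariance at most $(Z_2^t)^{-1}\preceq2I/\lambda$. Its norm is at most $5U$ except with probability $e^{-2d}$. Outside that event, $\|\hat\beta_2^t\|\le b+14U\le2b$.

When this holds, the predicted advantage of arm 1 is Gaussian with mean at most $-2\Delta'$ and variance at most $8\sigma^2b^2$. Its true advantage is $\mathcal N(\Delta',2\sigma^2b^2)$. Gaussian tail bounds and a union bound over the rounds finish the proof. ∎

*Proof of Theorem 4.1.* By (5), $\Delta\ge\kappa K\sigma b/6400$. Also $K^2\le d$ and $T_1\le n$. Apply Lemmas 4.2 and 4.3, and then Lemma 4.4 with $t_0=T_1+1$, $v'=v$, $\Delta'=\Delta$ and $N=\lfloor e^{cK^2}\rfloor$. For small enough $c$, this proves the first claim.

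For the second claim, let $\mu_1$ be the second-phase mean. Given warm start contexts with $Z_1^1\succeq\Sigma/2$, the variable $u_1^1\cdot\mu_1$ is centered and has variance at most $2/\lambda$. So $\hat\beta_1^1\cdot\mu_1\ge\Delta/2$, except with probability $C/(z^2d)\le C/\sqrt d$. By Lemma 4.1, both warm start estimates have norm at most $2b$. They therefore prefer arm 2 in a given round with probability at most $e^{-\Delta^2/(64\sigma^2b^2)}$. A union bound completes the proof. ∎

The theorem matches Theorem 3.1 up to logarithmic factors.

**Corollary 4.1.** *For a sufficiently large constant $C$, suppose that $\sigma^2d\le1/C$, that $\ln T\le d/C$, and that*
$$\frac{Cd}{\sigma^2b^2}\le n\le\min\Big\{\frac T2,\ \frac{\sqrt d}{C\sigma^4b^2\sqrt{\ln T}}\Big\}.$$
*Then on some two-armed oblivious instance, Greedy has regret at least $c\sigma bT$ with probability at least $0.9$.*

*Proof.* The hypotheses give $K^2\ge C\ln T$. So the rounds in Theorem 4.1 include all of $(n,T]$. ∎

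**Corollary 4.2.** *There is a constant $\varepsilon>0$ such that the following holds for all large $d$. Let $k=2$, $b=1$, $\sigma=1/d$, $n=\lceil d^{17/4}\rceil$ and $T=\lfloor\exp(d^{\varepsilon})\rfloor$. On every oblivious instance, Episodic Greedy has regret at most $d^4$ with probability at least $0.9$. On some oblivious instance, Greedy has regret at least $T/d$ with probability at least $0.9$.*

*Proof.* Take $\delta=0.1$. For small $\varepsilon$ we have $L^C\le d^{1/4}$, so Theorem 3.2 gives the first claim. Theorem 4.1 applies with $K\ge d^{1/4}/2$ and gives the second. ∎

*Remark 2 (Adaptive adversaries).* An adaptive adversary needs no first phase, because it can aim directly at the error. Lemmas 4.1 and 4.4 hold for large $d$ and every $n\ge C_0d/(\sigma^2b^2)$. Let $v'$ be the unit vector opposite to the part of $u_1^1$ orthogonal to $f_0$. Then $v'\cdot u_1^1\le-H(u_1^1)\le-U/3$. Lemma 4.4 with $\Delta'=U/24$ traps Greedy for $\exp(c\min\{d,\,d/(n\sigma^4b^2)\})$ rounds. So Theorem 3.1 is false for adaptive adversaries.

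*Remark 3.* After the warm start, our instance is i.i.d. apart from a single change of distribution. We do not know whether the factor $\sqrt d$ is needed when there is no change at all. We have also not optimized the powers of $k$ and of the logarithms in Section 3.

## A Probability Tools and Inequalities

**Fact A.1.** *Let $Y_1,\dots,Y_N\in[0,B]$ be adapted, and let $\mathbb E_s$ condition on the past before step $s$. With probability at least $1-2e^{-y}$,*
$$\sum Y_s\le2\sum\mathbb E_sY_s+2By\qquad\text{and}\qquad\sum\mathbb E_sY_s\le2\sum Y_s+2By .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(Y_s-2\mathbb E_sY_s)/B$ and $\exp\sum(\frac12\mathbb E_sY_s-Y_s)/B$ are supermartingales. Apply Markov's inequality. ∎

**Fact A.2** (Abbasi-Yadkori et al. [2011, Theorem 1]). *Let $y_s$ be predictable vectors and let $\eta_s$ be conditionally 1-subgaussian. Put $W_t=\sum_{s\le t}y_sy_s^\top$ and fix $\gamma>0$. With probability at least $1-\delta$, for all $t$,*
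$$\Big\|\sum_{s\le t}\eta_sy_s\Big\|^2_{(\gamma I+W_t)^{-1}}\le\ln\det(I+W_t/\gamma)+2\ln(1/\delta).$$

**Fact A.3** (a special case of Vershynin [2012, Theorem 5.39]). *Let $y_1,\dots,y_N\in\mathbb R^d$ be independent Gaussian vectors, not necessarily centered, with $\mathbb Ey_sy_s^\top=I$. If $N\ge Cd$, then $\frac N2I\preceq\sum y_sy_s^\top\preceq2NI$ with probability at least $1-2e^{-cN}$.*

**Fact A.4** (standard Gaussian inequalities). *For $y\ge1$, we have $\phi(y)\le2y(1-\Phi(y))$. If $X$ is Gaussian with covariance at most $s^2I$ and $F$ is 1-Lipschitz, then $\operatorname{Var}F(X)\le s^2$, and $\mathbb P[F(X)\ge\mathbb EF(X)+sy]\le e^{-y^2/2}$ for all $y\ge0$.*
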